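\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}

\title{How Redundant Nodes Slow Down Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with more hidden nodes than its target has degenerate global minimizers, and gradient descent may approach them only at a polynomial rate.
The sharp rates known for special models, $t^{-2}$ and $t^{-3}$, do not depend on the number of redundant nodes.
We determine the local rate for one-hidden-layer hyperbolic tangent networks with all parameters trained, for every target network and input dimension, and find that it does.
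With $k$ redundant nodes, the excess risk is $O(t^{-1-1/k})$ near every generic global minimizer, and each of the rates $t^{-2},t^{-3/2},\ldots,t^{-1-1/k}$ is attained on an open set of initializations.
The worst rate at a given generic minimizer is read off from a system of power sum equations, which gives the exact {\L}ojasiewicz exponent of the risk.
We also prove that when a node is split at random into many nodes, the exponent of the rate is close to $1$ with high probability.
\end{abstract}

\section{Introduction}

The number of hidden nodes needed for a learning task is rarely known, so neural networks are usually trained with more nodes than necessary.
This has a price at the end of training.
When the network has exactly the size of the target, the risk is strongly convex near its global minimizers and gradient descent converges geometrically.
A single redundant node can destroy this property and make the convergence polynomial.
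It is then natural to ask what the exponent is, and whether it deteriorates as more nodes are added.

Sharp answers are available for a few models, mostly with homogeneous activation functions and output weights of one sign.
In these models the risk at time $t$ decays like $t^{-2}$ or $t^{-3}$, however many redundant nodes there are.
For sigmoidal networks in which both layers are trained, the {\L}ojasiewicz inequality gives a rate $t^{-1-\delta}$ with an unspecified $\delta>0$, and we know of no result that identifies the exponent.
There are two difficulties.
Nodes with output weights of opposite signs can cancel each other to high order.
Moreover, the minimizers are not isolated, so the growth of the risk does not by itself determine the speed of gradient descent.

In this paper, we answer the question at generic minimizers of networks of the form
\[
f_\theta(x)=c+\sum_{i=1}^H v_i\tanh(u_i\cdot x+b_i),\qquad x\in\R^d .
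\]
Suppose that the target is a minimal network with $H^*$ nodes, and let $k=H-H^*$.
We attach to each global minimizer an explicit \emph{order} $p$, which generically lies between $1$ and $k+1$.
We prove that the local {\L}ojasiewicz exponent of the risk is exactly $2p$ (Theorem \ref{thm:growth}).
Near a generic minimizer of order $p\ge2$, gradient descent always achieves the rate $t^{-p/(p-1)}$ (Theorem \ref{thm:upper}), and it does no better on an open set of initializations (Theorem \ref{thm:exact}).
Every order up to $k+1$ occurs, so the worst generic rate is $t^{-1-1/k}$.
Finally, rates close to $t^{-1}$ are typical when a node is split into many nodes with random output weights (Theorem \ref{thm:random}).

\paragraph{Related work:}
Xu and Du \cite{xu2023} proved the rate $\Theta(t^{-3})$ for learning one ReLU node with several nodes whose output weights are fixed to one, and Zhu et al.\ \cite{zhu2025} obtained the same upper bound for certain targets with several nodes.
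These results are global, whereas ours are local.
A local theory for the absolute value activation was given in \cite{zhou2021}.
The rate $t^{-2}$ appears for quadratic activations and matrix sensing \cite{martin2024,xiong2024}, and it was derived for soft committee machines by methods of statistical physics \cite{richert2022}.
Davis et al.\ \cite{davis2024} designed adaptive step sizes for losses with fourth-order growth.
Our results show that fourth-order growth fails for $\tanh$ networks as soon as $k\ge2$.

The set of global minimizers of an oversized network is described in \cite{sussmann1992,simsek2021}, and the dynamics near it are studied in \cite{wei2008,zhang2023}.
For the present model, Ho and Dinh \cite{ho2021} combined a grouping of duplicated nodes with a {\L}ojasiewicz growth inequality of unspecified exponent.
We use the same grouping and compute the local exponent.
Systems of polynomial equations are also known to govern estimation rates in overfitted mixtures \cite{ho2016}.

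On the analytic side, the passage from a gradient inequality to an upper bound on the rate is standard \cite{absil2005,attouch2009}.
The relation between growth and gradient exponents at an isolated zero is due to Gwo\'zdziewicz \cite{gwozdziewicz1999}.
Our lower bounds follow the ratio of the risk to a power of the distance along a trajectory, an idea taken from the proof of the gradient conjecture \cite{kmp2000}.
We adapt it to discrete time and to a manifold of minimizers.

\section{Mathematical framework}

Write $w_i=(u_i,b_i)\in\R^{d+1}$, and let $\phi(w)$ be the function $x\mapsto\tanh(u\cdot x+b)$.
The parameter is $\theta=(c,(v_i,w_i)_{i\le H})$ and the input distribution is $P$.
We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the norm of $L^2(P)$.

\begin{Assumption}
All moments of $P$ are finite and its support has nonempty interior.
The target $f^*=c^*+\sum_{a=1}^{H^*}v_a^*\phi(w_a^*)$ has $1\le H^*\le H$ nodes and is minimal: $v_a^*\ne0$, $u_a^*\ne0$, and $w_a^*\ne\pm w_{a'}^*$ for $a\ne a'$.
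\end{Assumption}

The map $\phi$ is then infinitely differentiable with values in $L^2(P)$.
The excess risk and the gradient descent iteration are
\[
R(\theta)=\|f_\theta-f^*\|^2,\qquad \theta_{n+1}=\theta_n-\eta\nabla R(\theta_n).
\]
We write $R_n=R(\theta_n)$ and measure time by $t=\eta n$.
A \emph{minimizer} is a zero of $R$.
The letters $C$ and $C_i$ denote positive constants, and $C$ may change from line to line.

We first extend the linear independence result of Sussmann \cite{sussmann1992} to derivatives of all orders.
For first derivatives, see \cite{fukumizu1996}.

\begin{Lemma}\label{lem:indep}
Let $w_1,\ldots,w_N$ be distinct up to sign, with $u_a\ne0$ for all $a$.
Then the monomials in $x$ and the functions $\partial^\alpha\phi(w_a)$, over all $a$ and all multi-indices $\alpha$, are linearly independent in $L^2(P)$.
\end{Lemma}

\begin{proof}
We have $\partial^\alpha\phi(w)=x^{\alpha'}\tanh^{(|\alpha|)}(u\cdot x+b)$, where $\alpha'$ is the $u$-part of $\alpha$.
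The pair $(\alpha',|\alpha|)$ determines $\alpha$.
By analyticity, a linear relation is therefore an identity
\[
Q_0(x)+\sum_{a,l}Q_{a,l}(x)\tanh^{(l)}(u_a\cdot x+b_a)=0\quad\text{on }\R^d
\]
with polynomial coefficients, and it suffices to show that all $Q_{a,l}$ vanish.

Suppose not, and discard the indices $a$ for which they all do.
Restrict the identity to a generic line with parameter $z$.
Nonzero polynomials remain nonzero.
After sign changes, the arguments become $\sigma_az+\nu_a$ with $\sigma_a>0$ and distinct pairs $(\sigma_a,\nu_a)$.
For large $z$, substitute
\[
\tanh^{(l)}(y)=\mathbf 1_{\{l=0\}}+2\sum_{m\ge1}(-1)^m(-2m)^le^{-2my},\qquad y>0 .
\]
The polynomial multiplying each exponential must vanish, since otherwise the slowest remaining exponential would dominate as $z\to\infty$.

Let $\sigma=\min_a\sigma_a$.
If $\sigma_a>\sigma$, then $m\sigma$ is an integer multiple of $\sigma_a$ for at most one prime $m$.
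Hence, for all large primes $m$,
\[
\sum_{a:\,\sigma_a=\sigma}e^{-2m\nu_a}\sum_l(-2m)^lQ_{a,l}(z)=0 .
\]
The $\nu_a$ in this sum are distinct.
Fixing $z$ outside the roots of the nonzero $Q_{a,l}$ and letting $m\to\infty$ gives a contradiction.
\end{proof}

The sign flips $(v_i,w_i)\to(-v_i,-w_i)$ are isometries that preserve $R$, so we apply them freely.
Call $I_0=\{i:u_i=0\}$ the \emph{constant group}.
Partition the other nodes into groups whose vectors $w_i$ agree up to sign, and flip signs so that each group has one location.
By Lemma \ref{lem:indep}, a parameter is a minimizer if and only if, after such flips,
\begin{itemize}
\item each $w_a^*$ is the location of a group, called a \emph{target group}, whose output weights sum to $v_a^*$;
\item the output weights of each remaining nonconstant group, called a \emph{null group}, sum to zero;
\item $c+\sum_{i\in I_0}v_i\tanh b_i=c^*$.
\end{itemize}
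Fixing the partition, the signs and the role of each group defines an analytic manifold of minimizers, which we call a \emph{stratum}.
There are finitely many strata.
A stratum with target groups only is a \emph{splitting stratum}.
It is an affine space on which only the output weights vary.

For a group $I$, set $J_I=I$, except that the node with the smallest index is omitted when $I$ is a null group.
For $l\ge1$, set $a_{i,l}=v_i\tanh^{(l)}(b_i)$ if $i\in I_0$, and $a_{i,l}=v_i$ otherwise.

\begin{Definition}
The order of a group $I$ is the least integer $p\ge1$ for which the system
\begin{equation}\label{eq:system}
\sum_{i\in J_I}a_{i,l}\,x_i^l=0,\qquad l=1,\ldots,p,
\end{equation}
has no nonzero real solution $(x_i)_{i\in J_I}$.
It is infinite if there is no such $p$.
The order of a minimizer is the largest order of its groups.
\end{Definition}

\begin{Lemma}\label{lem:order}
On each stratum, the order is at most $k+1$ outside a closed set of measure zero.
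Each value $1,\ldots,k+1$ is taken on a nonempty open subset of some stratum.
\end{Lemma}

\begin{proof}
Consider a nonconstant group in which no nonempty subset of $J_I$ has output weights summing to zero.
This excludes finitely many hyperplanes.
Suppose that $x\ne0$ solves \eqref{eq:system} with $p=|J_I|$, even over $\mathbb C$.
Collect the indices according to the distinct nonzero values of $x_i$.
By the Vandermonde determinant, the weights of each collection sum to zero, a contradiction.

For the constant group, the resultant of the first $|I_0|$ forms in \eqref{eq:system} is analytic in $(v_i,b_i)_{i\in I_0}$.
By the previous argument, it is nonzero when all $v_i=1$ and all $b_i$ equal a point at which the first $|I_0|$ derivatives of $\tanh$ are nonzero.
Its zero set therefore has measure zero.
Since every group has at most $k+1$ nodes, the first claim follows.

Now let $1\le p\le k+1$.
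Put $p$ nodes at $w_1^*$, one node at each other $w_a^*$, and the remaining nodes in null groups of size one.
Groups of size one of these two kinds have order $1$, which settles the case $p=1$.
For $p\ge2$, take
\begin{equation}\label{eq:binomial}
v_i=(-1)^{i-1}\binom pi v_1^*,\qquad x_i=i,\qquad i=1,\ldots,p.
\end{equation}
The $p$-th finite difference annihilates polynomials of degree less than $p$.
So $\sum_iv_i=v_1^*$ and $\sum_iv_ix_i^l=0$ for $1\le l<p$.
The Jacobian $(lv_ix_i^{l-1})$ of these $p-1$ equations with respect to $x_2,\ldots,x_p$ is invertible.
Thus a nonzero solution persists for all nearby $v$, and the order equals $p$ at those nearby $v$ for which no subset sum vanishes.
\end{proof}

To define generic minimizers, we need an approximate version of Euler's identity for homogeneous functions.
The facts on semialgebraic sets used here can be found in \cite{bcr1998}.

\begin{Lemma}\label{lem:euler}
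Let $T$ be a real polynomial on $\R^q$, and let $\lambda,A$ be positive integers.
There is a positive integer $N$ such that
\begin{equation}\label{eq:euler}
\langle y,\nabla T(y)\rangle\ge\lambda T(y)-|y|^{1/N}\bigl(T(y)+|y||\nabla T(y)|\bigr)
\end{equation}
whenever $0<|y|<1/N$ and $0<T(y)<A|y|^\lambda$.
\end{Lemma}

\begin{proof}
On $\Omega=\{y:0<T(y)<A|y|^\lambda\}$, define the bounded semialgebraic function
\[
h(y)=\frac{(\lambda T(y)-\langle y,\nabla T(y)\rangle)_+}{T(y)+|y||\nabla T(y)|}.
\]
Let $\psi(r)$ be its supremum over $\Omega\cap\{|y|=r\}$, with $\sup\emptyset=0$.
Suppose that $\psi(r)$ does not tend to $0$ with $r$.
By the curve selection lemma, there is an analytic arc $\gamma$ with $\gamma(0)=0$ such that, for small $z>0$, $\gamma(z)\in\Omega$ and $h(\gamma(z))$ is bounded away from zero.

Let $\gamma$ and $T\circ\gamma$ vanish to orders $a$ and $b$.
Then $b\ge\lambda a$, and
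\[
z\gamma'=a\gamma+O(z)|\gamma|,\qquad z(T\circ\gamma)'=(b+O(z))\,T\circ\gamma .
\]
Along the arc, it follows that $a\langle\gamma,\nabla T\rangle=bT+O(z)(T+|\gamma||\nabla T|)$.
Hence $h(\gamma(z))=O(z)$, a contradiction.
So $\psi$ tends to zero.
Being semialgebraic, it has a Puiseux expansion, and thus $\psi(r)\le r^{1/N}$ on $(0,1/N)$ for some $N$.
\end{proof}

Let $\mc M$ be a stratum.
For $s\in\mc M$, let $T_s$ be the Taylor polynomial of degree $2k+2$ of $y\mapsto R(s+y)$ on the normal space of $\mc M$ at $s$.

\begin{Definition}
A minimizer $s\in\mc M$ is generic if its order is at most $k+1$ and, for all $\lambda$ and $A$, the conclusion of Lemma \ref{lem:euler} holds with one $N$ for all $T_{s'}$ with $s'\in\mc M$ near $s$.
\end{Definition}

\begin{Lemma}\label{lem:generic}
The nongeneric points of a stratum $\mc M$ form a meagre subset of $\mc M$.
This subset has measure zero if $P$ has bounded support or if $\mc M$ is a splitting stratum.
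\end{Lemma}

\begin{proof}
Work on a connected patch of $\mc M$ with an analytic orthonormal frame of the normal spaces, and fix $\lambda,A$.
Let $E_N$ be the set of polynomials of degree at most $2k+2$ that satisfy the conclusion of Lemma \ref{lem:euler} with the integer $N$.
It is closed, because a violation consists of strict inequalities.
It is semialgebraic by the Tarski--Seidenberg theorem.

By Lemma \ref{lem:euler}, the closed sets $F_N=\{s:T_s\in E_N\}$ cover the patch.
A point that is interior to none of them lies on one of their boundaries, and these boundaries are nowhere dense.
Taking the union over $\lambda,A$ and using Lemma \ref{lem:order} proves the first claim.

In the two special cases, $s\mapsto T_s$ is analytic.
Indeed, $R$ is analytic when $P$ has bounded support, and $R$ is always quadratic in the output weights.
Then $F_N$ is described by the signs of finitely many analytic functions.
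Its boundary lies in the zero sets of those that do not vanish identically, so it has measure zero.
\end{proof}

\section{Asymptotic properties of gradient descent}

Fix a minimizer $s$ in a stratum $\mc M$.
For $\theta$ near $s$, let $\rho(\theta)$ be the distance from $\theta$ to $\mc M$.
If $\rho>0$, we can write $\theta=s'+\rho\tau$, where $s'\in\mc M$ and $\tau$ is a unit normal vector at $s'$.
Then $\nabla\rho=\tau$ and $\nabla^2\rho=O(1/\rho)$.
We write $\rho_n=\rho(\theta_n)$.

\subsection{Properties of the risk}

We begin by identifying the {\L}ojasiewicz exponent.

\begin{Theorem}[Growth exponent]\label{thm:growth}
If $s$ has finite order $p$, then $\rho^{2p}\le CR$ near $s$.
Moreover, there are points $\theta_\epsilon\to s$ with $\rho(\theta_\epsilon)\asymp\epsilon$ and $R(\theta_\epsilon)=O(\epsilon^{2p})$.
\end{Theorem}

\begin{proof}
We keep the groups of $s$ for all nearby $\theta$.
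The center $\omega_I$ of a target group is its target location.
The center of a null group is the current location of its omitted node.
For such groups, set $y_i=w_i-\omega_I$ for $i\in J_I$, and let $z_I$ be $\sum_{i\in I}v_i$ minus its value at $s$.
For the constant group, set
\[
y_i=u_i,\qquad z_0=c-c^*+\sum_{i\in I_0}v_i\tanh b_i .
\]
The map $\theta\mapsto(y,z)$ is a submersion whose zero set near $s$ is $\mc M$.
So $\rho\asymp|y|+|z|$.

Define the symmetric tensors $S_{I,l}=\sum_{i\in J_I}a_{i,l}\,y_i^{\otimes l}$, with $a_{i,l}$ evaluated at $\theta$.
Taylor's formula in $L^2(P)$ gives
\begin{align*}
f_\theta-f^*={}&z_0+\sum_{l=1}^p\frac{\langle S_{I_0,l},x^{\otimes l}\rangle}{l!}\\
&+\sum_{I\ne I_0}\Bigl(z_I\phi(\omega_I)+\sum_{l=1}^p\frac{\langle S_{I,l},D^l\phi(\omega_I)\rangle}{l!}\Bigr)+O(|y|^{p+1}).
\end{align*}
By Lemma \ref{lem:indep} and the continuity of Gram matrices, the norm of the explicit terms is comparable to $|z|+\sum_{I}\sum_{l\le p}|S_{I,l}|$, uniformly near $s$.

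Take the coefficients $a_{i,l}$ at $s$ and a unit vector $y_I=(y_i)_{i\in J_I}$.
The tensors $S_{I,1},\ldots,S_{I,p}$ cannot all vanish.
Otherwise $x_i=\langle y_i,e\rangle$ would be a nonzero solution of \eqref{eq:system} for a suitable $e$.
By compactness, $\sum_{l\le p}|S_{I,l}|$ is bounded away from zero on the unit sphere, also for nearby coefficients.
By homogeneity, $|y_I|^p\le C\sum_{l\le p}|S_{I,l}|$ when $|y_I|\le1$.
The remainder can now be absorbed, and
\[
\rho^p\le C(|z|+|y|^p)\le C\sqrt R .
\]

For the second claim, any normal ray works if $p=1$.
If $p\ge2$, choose a group of order $p$ and a nonzero solution $x$ of its first $p-1$ equations.
Starting from $s$, set $y_i=\epsilon x_ie$ in this group, where $e$ is a fixed unit vector, and change nothing else.
Then $z=0$ and all tensors with $l<p$ vanish, so $\|f_\theta-f^*\|=O(\epsilon^p)$.
\end{proof}

In particular, all minimizers near $s$ belong to $\mc M$, so $\rho$ is locally the distance to the set of minimizers.

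\begin{Lemma}[Radial derivative]\label{lem:radial}
Let $s$ be generic.
Then, near $s$,
\begin{equation}\label{eq:gradient}
R\le2\rho|\nabla R| .
\end{equation}
Moreover, for integers $\lambda\ge2$ and $A\ge1$, there are $\delta\in(0,1]$ and $C$ such that, near $s$,
\begin{equation}\label{eq:radial}
0<R\le A\rho^\lambda\quad\Longrightarrow\quad
\frac{\lambda R}{\rho}\le\langle\tau,\nabla R\rangle+C\rho^\delta|\nabla R| .
\end{equation}
\end{Lemma}

\begin{proof}
Write $\theta=s'+y$ with $y=\rho\tau$, and let $F(y)=R(s'+y)$ on the normal space at $s'$.
Since $p\le k+1$, Theorem \ref{thm:growth} gives
\[
|F-T_{s'}|+\rho|\nabla F-\nabla T_{s'}|\le C\rho^{2k+3}\le C\rho R .
\]
If $0<R\le A\rho^\lambda$ and $\rho$ is small, then $0<T_{s'}(y)<2A\rho^\lambda$.
Apply \eqref{eq:euler} with the constant $2A$, and put $\delta=1/N$.
As $|\nabla F|\le|\nabla R|$, we get
\[
\lambda R\le\rho\langle\tau,\nabla R\rangle+C\rho^\delta(R+\rho|\nabla R|).
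\]
Once $C\rho^\delta\le1$, this implies \eqref{eq:gradient} at such points.
Substituting \eqref{eq:gradient} on the right gives \eqref{eq:radial}.
Finally, $R\le A\rho^2$ near $s$ for a large $A$, because $R$ and $\nabla R$ vanish on $\mc M$.
The case $\lambda=2$ thus yields \eqref{eq:gradient} on a whole neighborhood.
\end{proof}

\subsection{Convergence rates of gradient descent}

Let $\beta$ bound the operator norm of $\nabla^2R$ on the unit ball around $s$.
From now on, the step size is any $\eta\in(0,1/\beta]$.
No constant or neighborhood in this subsection depends on $\eta$.
Letting $\eta\to0$, its two theorems therefore hold for gradient flow as well.

If $|\theta_n-s|\le1/2$, the next step stays in the unit ball, and Taylor's formula gives
\begin{equation}\label{eq:descent}
\eta|\nabla R(\theta_n)|^2\le2(R_n-R_{n+1}).
\end{equation}
The choice $\eta=1/\beta$ shows that $|\nabla R|^2\le2\beta R$ near $s$.
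We will also use the concavity inequality
\begin{equation}\label{eq:concave}
\gamma\,r^{\gamma-1}(r-r')\le r^\gamma-(r')^\gamma,\qquad r>0,\quad 0\le r'\le r,\quad0<\gamma\le1 .
\end{equation}
The first step is the upper bound.

\begin{Theorem}\label{thm:upper}
Let $s$ be a generic minimizer of order $p$, and let $U$ be a neighborhood of $s$.
For every $\theta_0$ close enough to $s$, the iterates stay in $U$ and converge to a minimizer $\theta_\infty$.
If $p=1$, then $R_n\le R_0e^{-t/C}$.
If $p\ge2$, then
\[
R_n\le Ct^{-p/(p-1)},\qquad|\theta_n-\theta_\infty|\le Ct^{-1/(2p-2)} .
\]
\end{Theorem}

\begin{proof}
Shrink $U$ so that Theorem \ref{thm:growth}, \eqref{eq:gradient} and \eqref{eq:descent} apply there.
Then $R^{1-1/(2p)}\le C|\nabla R|$ on $U$.
The iteration stops if it reaches a minimizer, so assume that $R_n>0$.
While $\theta_n\in U$, \eqref{eq:descent} and \eqref{eq:concave} give
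\[
|\theta_{n+1}-\theta_n|\le\frac{2(R_n-R_{n+1})}{|\nabla R(\theta_n)|}\le C\bigl(R_n^{1/(2p)}-R_{n+1}^{1/(2p)}\bigr).
\]
The path has length at most $CR_0^{1/(2p)}$, so it never leaves $U$ if $\theta_0$ is close to $s$.
It converges, and $|\theta_n-\theta_\infty|\le CR_n^{1/(2p)}$.

Also, $R_n-R_{n+1}\ge\eta R_n^{2-1/p}/C$, which proves the claim for $p=1$.
For $p\ge2$, set $\gamma=1-1/p$.
By convexity,
\[
R_{n+1}^{-\gamma}-R_n^{-\gamma}\ge\gamma R_n^{-\gamma-1}(R_n-R_{n+1})\ge\eta/C .
\]
Summing over $n$ completes the proof.
\end{proof}

In the second step, we show that a trajectory cannot escape from a valley in which the risk is small compared with the distance to $\mc M$.

\begin{Lemma}[Trapping]\label{lem:trap}
Let $s$ be generic, and let $\lambda\ge4$ and $A\ge1$ be integers.
If $\theta_0$ is close enough to $s$ and $0<R_0\le A\rho_0^\lambda$, then $0<R_n\le2A\rho_n^\lambda$ for all $n$.
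Moreover, $\rho_n\ge t^{-1/(\lambda-2)}/C$ whenever $t\ge C\rho_0^{2-\lambda}$.
\end{Lemma}

\begin{proof}
By Theorem \ref{thm:upper}, the trajectory stays as close to $s$ as we wish.
Consider one step $\theta\to\theta_+$ from a point with $0<R\le2A\rho^\lambda$, and denote the new values by $R_+$ and $\rho_+$.
Write $g=\nabla R(\theta)=a\tau+g_\perp$ with $g_\perp\perp\tau$.

We have $|g|\le\sqrt{2\beta R}\le C\rho^2$.
So the distance to $\mc M$ is at least $\rho/2$ along the step, $R_+>0$, and
\begin{equation}\label{eq:rho}
\log\rho_+\ge\log\rho-\frac{\eta a}{\rho}-\frac{C\eta^2|g|^2}{\rho^2}.
\end{equation}

Since $\nabla R(s')=0$, we have $g=\rho\nabla^2R(\theta)\tau+O(\rho^2)$.
Thus $|\nabla^2R(\theta)\tau|\le C\rho$, and
\[
\langle g,\nabla^2R(\theta)g\rangle\le\beta|g_\perp|^2+C\rho|g|^2 .
\]
By Taylor's formula and $\eta\beta\le1$,
\begin{equation}\label{eq:risk}
\begin{aligned}
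R_+&\le R-\eta|g|^2+\tfrac12\eta^2\langle g,\nabla^2R(\theta)g\rangle+C\eta^3|g|^3\\
&\le R-\eta a^2+C\eta\rho|g|^2 .
\end{aligned}
\end{equation}

Next, \eqref{eq:radial} with the constant $2A$ gives
\[
\frac{\lambda a}{\rho}\le\frac{a^2+C\rho^\delta|g|^2}{R},
\]
which is trivial when $a<0$.
We also have $\rho^{-2}\le2A\rho^2/R$ and $\log(R_+/R)\le(R_+-R)/R$.
When we combine these bounds with \eqref{eq:rho} and \eqref{eq:risk}, the terms in $a^2$ cancel:
\[
\log\frac{R_+}{\rho_+^\lambda}-\log\frac{R}{\rho^\lambda}
\le C\rho^\delta\frac{\eta|g|^2}{R}
\le C\rho^\delta\frac{R-R_+}{R}
\le C\bigl(R^{\delta/(2p)}-R_+^{\delta/(2p)}\bigr).
\]
Here we used \eqref{eq:descent}, Theorem \ref{thm:growth} and \eqref{eq:concave}.
The right side telescopes to at most $CR_0^{\delta/(2p)}$, which is less than $\log2$ when $\theta_0$ is close to $s$.
The first claim follows by induction.

For $n'\le n$, the Cauchy--Schwarz inequality and \eqref{eq:descent} give
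\[
|\theta_n-\theta_{n'}|\le\sqrt{2tR_{n'}}\le2\sqrt{At}\,\rho_{n'}^{\lambda/2}.
\]
Let $r=(16At)^{-1/(\lambda-2)}$, and take $t$ so large that $r<\rho_0$.
If $\rho_n>r$, we are done.
Otherwise, let $n'$ be the first index with $\rho_{n'}\le r$.
One step at most halves $\rho$, so $\rho_{n'}\ge r/2$.
The last display gives $|\theta_n-\theta_{n'}|\le\rho_{n'}/2$, and hence $\rho_n\ge r/4$.
\end{proof}

We can now show that Theorem \ref{thm:upper} is sharp.

\begin{Theorem}\label{thm:exact}
Let $s$ be a generic minimizer of order $p\ge2$.
There is an open set of initializations, with $s$ in its closure, from which
\[
R_n\asymp t^{-p/(p-1)},\qquad|\theta_n-\theta_\infty|\asymp t^{-1/(2p-2)}\qquad\text{as }t\to\infty .
\]
Consequently, if $k\ge1$, $\theta_0$ has an everywhere positive density, and $\eta$ is small enough, then each of the rates
\[
t^{-2},\quad t^{-3/2},\quad t^{-4/3},\quad\ldots,\quad t^{-1-1/k}
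\]
is the exact rate of $R_n$ with positive probability.
\end{Theorem}

\begin{proof}
By Theorem \ref{thm:growth}, there is an integer $A$ for which the open set $\{0<R<A\rho^{2p}\}$ has $s$ in its closure.
Intersect it with a small ball around $s$, and apply Lemma \ref{lem:trap} with $\lambda=2p$.
For large $t$, we obtain
\[
|\theta_n-\theta_\infty|\ge\rho_n\ge t^{-1/(2p-2)}/C,\qquad R_n\ge\rho_n^{2p}/C .
\]
Theorem \ref{thm:upper} gives the matching upper bounds.
By Lemmas \ref{lem:order} and \ref{lem:generic} and the Baire category theorem, there are generic minimizers of every order $p=2,\ldots,k+1$.
\end{proof}

\subsection{Random splitting of a node}

Theorem \ref{thm:exact} does not say how likely the slow rates are.
We now show that they are typical for a natural random initialization.
Start from the target network, and replace its first node $(v^*,w^*)$ by $j=k+1$ nodes with
\begin{equation}\label{eq:init}
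v_i=\frac{v^*}{j}+\frac{\chi_i-\bar\chi}{\sqrt j},\qquad w_i=w^*+\epsilon\xi_i,\qquad i=1,\ldots,j .
\end{equation}
Here the $\chi_i$ are uniform on $[-1,1]$, $\bar\chi$ is their average, and the $\xi_i$ are uniform on the unit ball of $\R^{d+1}$.
All draws are independent.
Thus the output weights have the usual scale $j^{-1/2}$ and the correct sum.

Let $s$ be the minimizer obtained for $\epsilon=0$.
It has a density on a splitting stratum, so it is almost surely generic by Lemma \ref{lem:generic}.

\begin{Theorem}\label{thm:random}
For every $\kappa>0$ there is $k_0$ such that, if $k\ge k_0$, the following holds with probability at least $1-\kappa$.
For all sufficiently small $\epsilon>0$ and all $\eta\in(0,1/\beta]$, gradient descent from \eqref{eq:init} converges to a minimizer, and
\[
R_n\ge t^{-1-\kappa},\qquad\rho_n\ge t^{-\kappa}
\]
for all large $n$.
\end{Theorem}

\begin{proof}
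Fix an integer $m\ge2$ with $3/(2m-2)<\kappa$.
We will show that the risk drops to $O(\epsilon^{2m+2})$ while the nodes are still spread out, and then apply Lemma \ref{lem:trap}.
In Steps 1--3, constants do not depend on $j$, and $o(\cdot)$ refers to $\epsilon\to0$ with $j$ and the draws fixed.

\emph{Step 1: moments.}
For a parameter $\theta$, define
\[
X_i=\frac{w_i-w^*}{\epsilon},\qquad\mu_\alpha=\sum_{i=1}^jv_iX_i^\alpha\quad(1\le|\alpha|\le m+1).
\]
Let $G$ be the Jacobian of $\mu$ with respect to $X=(X_i)_{i\le j}$.
Then
\[
GG^\top=\sum_{i=1}^jv_i^2\,\Gamma(X_i),\qquad\Gamma(y)_{\alpha\alpha'}=\langle\nabla y^\alpha,\nabla y^{\alpha'}\rangle .
\]

At $\theta_0$, we have $\max_{i\le j}|v_i|\le C/\sqrt j$.
Given $\chi$, the moment $\mu_\alpha$ has mean $v^*E\xi_1^\alpha$ and variance at most $\sum_{i\le j}v_i^2\le C$.
As $j\to\infty$, $GG^\top$ converges in probability to $E\Gamma(\xi_1)/3$.
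This matrix is positive definite, since a nonconstant polynomial has a nonzero gradient.
Also, $E|\xi_1|^2\ge1/2$.
Hence there are $K,\sigma>0$ such that, for large $j$, with probability at least $1-\kappa$,
\[
|\mu|\le K,\qquad GG^\top\succeq4\sigma^2\,\mathrm{Id},\qquad|\xi|\ge\sqrt j/2\qquad\text{at }\theta_0 .
\]
We work on this event.

Suppose that $|\theta-\theta_0|\le B\epsilon$.
Then $|X-\xi|\le B$, $|X_i|\le1+B$, and the output weights have changed by $o(1)$.
By the Cauchy--Schwarz inequality, $\mu$ has changed by at most $CB(1+B)^m+o(1)$.
The Frobenius norm of the change in $G$ is at most $CB(1+B)^m/\sqrt j+o(1)$.
So there is $\Lambda(B)\ge1$ such that, for $j\ge j(B)$ and small $\epsilon$,
\begin{equation}\label{eq:moments}
|\mu|\le\Lambda(B),\qquad GG^\top\succeq\sigma^2\,\mathrm{Id}.
\end{equation}

\emph{Step 2: a gradient bound at each scale.}
Write $r=\sqrt R$.
We claim that there are $C_1,C_2$, independent of $B$, such that for $1\le l\le m$, $j\ge j(B)$ and small $\epsilon$,
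\begin{equation}\label{eq:stage}
|\theta-\theta_0|\le B\epsilon,\quad r\ge C_1\Lambda(B)\epsilon^{l+1}
\quad\Longrightarrow\quad|\nabla R|\ge r\epsilon^{l-1}/C_2 .
\end{equation}

Let $z$ collect $\sum_{i\le j}v_i-v^*$, $c-c^*$, and the deviations of the unsplit nodes from their target values.
Then $|z|=o(1)$.
Let $\mc D$ be the derivative of the target network with respect to these coordinates, and set
\[
F_l=\mc Dz+\sum_{1\le|\alpha|\le l}\frac{\epsilon^{|\alpha|}\mu_\alpha}{\alpha!}\,\partial^\alpha\phi(w^*).
\]
Denote by $\mu^{(l)}$ the vector $\mu$ with the entries $|\alpha|>l$ replaced by zero.
Lemma \ref{lem:indep}, Taylor's formula and \eqref{eq:moments} give
\begin{gather*}
|z|+\epsilon^l|\mu^{(l)}|\le C\|F_l\|,\\
\|f_\theta-f^*-F_l\|\le C|z|^2+C\Lambda(B)\epsilon^{l+1}+o(\epsilon^{l+1}),
\end{gather*}
with $C$ independent of $B$.
Note that $|z|^2=o(\|F_l\|)$.
For a large $C_1$, the hypothesis of \eqref{eq:stage} therefore implies
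\[
\|f_\theta-f^*-F_l\|\le r/4,\qquad|z|+\epsilon^l|\mu^{(l)}|\le Cr .
\]

Define a direction $\zeta$ in parameter space as follows.
It moves $z$ with velocity $z$, the first coordinate being shared equally among $v_1,\ldots,v_j$.
It moves $X$ with velocity $G^\top(GG^\top)^{-1}\mu^{(l)}$.
Then
\[
|\zeta|\le|z|+\epsilon|\mu^{(l)}|/\sigma\le Cr\epsilon^{1-l}.
\]
The first motion changes $f_\theta$ at the rate $\mc Dz+o(|z|)$.
The second changes $\mu$ at the rate $\mu^{(l)}$, so it changes $f_\theta$ at the rate $F_l-\mc Dz+o(\epsilon^{m+1}|\mu^{(l)}|)$.
Thus the derivative of $f_\theta$ along $\zeta$ is $F_l+o(r)$, and
\[
\langle\nabla R,\zeta\rangle=2\langle f_\theta-f^*,F_l\rangle+o(r^2)\ge r^2 .
\]
This proves \eqref{eq:stage}.

\emph{Step 3: entering the valley.}
Choose $K_1$ with $r_0\le K_1\epsilon$ for small $\epsilon$, which is possible since $|\mu|\le K$ and $z=0$ at $\theta_0$.
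For $l=1,\ldots,m$, define
\[
B_l=4C_2(K_1+\cdots+K_l),\qquad K_{l+1}=C_1\Lambda(B_l).
\]
Take $j$ so large that $j\ge j(B_l)$ for all $l$ and $\sqrt j/2\ge B_m+1$.
For small $\epsilon$, the thresholds $K_l\epsilon^l$ decrease with $l$.
By Theorem \ref{thm:upper}, the iterates converge and $r_n$ decreases to zero.

Say that $n$ belongs to stage $l$ if $K_{l+1}\epsilon^{l+1}<r_n\le K_l\epsilon^l$.
If $n$ belongs to stage $l$ and $|\theta_n-\theta_0|\le B_l\epsilon$, then \eqref{eq:descent} and \eqref{eq:stage} give
\[
|\theta_{n+1}-\theta_n|\le\frac{2(r_n^2-r_{n+1}^2)}{|\nabla R(\theta_n)|}\le4C_2\epsilon^{1-l}(r_n-r_{n+1}).
\]
Over stage $l$, these bounds sum to at most $4C_2K_l\epsilon$.
By induction on $n$, the path up to the end of stage $l$ has length at most $B_l\epsilon$.
At the first $n$ with $r_n\le K_{m+1}\epsilon^{m+1}$, we therefore have
\[
\rho_n\ge\epsilon|X|\ge\epsilon(\sqrt j/2-B_m)\ge\epsilon .
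\]
For small $\epsilon$, it follows that $0<R_n\le\rho_n^{2m+1}$.

\emph{Step 4: the rate.}
Let $p$ be the order of $s$.
For small $\epsilon$, the whole trajectory is close enough to $s$ for Lemma \ref{lem:trap} to apply with $A=1$ and every integer $4\le\lambda\le\max\{2p,2m+1\}$.
By Step 3, $0<R_n\le2\rho_n^{2m+1}\le\rho_n^{2m}$ for all large $n$.

Let $\lambda$ be the largest integer such that $R_n\le\rho_n^\lambda$ infinitely often.
Since $\rho_n\to0$, Theorem \ref{thm:growth} shows that $2m\le\lambda\le2p$.
Starting Lemma \ref{lem:trap} at one such index gives $\rho_n\ge t^{-1/(\lambda-2)}/C$ for large $n$.
By the maximality of $\lambda$, for large $n$,
\[
R_n>\rho_n^{\lambda+1}\ge t^{-1-3/(\lambda-2)}/C .
\]
As $3/(\lambda-2)<\kappa$, both claims follow.
\end{proof}

\section{Illustration}

We compute the order in three cases.
In each of them, one target node with output weight $v^*$ is represented by several nodes, and there are no other redundant nodes.
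The rates refer to generic choices of the weights.

\subsection{Output weights of one sign}

Suppose that there are at least two copies and that all $v_i$ have the same sign.
The equation $\sum_iv_ix_i=0$ has nonzero solutions, but $\sum_iv_ix_i^2=0$ has none.
So the order is $2$, the risk has fourth-order growth, and the worst rate is $t^{-2}$ for any number of copies.
This agrees with the rate found for soft committee machines in \cite{richert2022}.

\subsection{Output weights of both signs}

For three copies with nonzero weights, consider the quadratic form $\sum_iv_ix_i^2$.
The plane $\sum_iv_ix_i=0$ is the orthogonal complement, for this form, of the vector $(1,1,1)$, at which the form equals $v^*$.
The determinant of the restriction to the plane thus has the sign of $v_1v_2v_3v^*$.
If this product is positive, the restriction is definite and the order is $2$.
If it is negative, the order is generically $3$ and the worst rate is $t^{-3/2}$.
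For example, this happens near the weights $(3v^*,-3v^*,v^*)$.

For eleven copies with weights near \eqref{eq:binomial}, the order is $11$.
On an open set of initializations, the risk then decays like $t^{-11/10}$, and the parameters converge like $t^{-1/20}$.
Halving the distance between the copies and the target node asymptotically takes about $2^{20}$ times as much training, up to a constant factor.

\section{Discussion and Conclusion}

We have determined the {\L}ojasiewicz exponent and the worst local rate of gradient descent at generic global minimizers of oversized $\tanh$ networks.
The rate is governed by the system \eqref{eq:system}, which involves neither the input dimension nor the input distribution.
With $k$ redundant nodes, its worst value is $t^{-1-1/k}$.
In particular, no rate $t^{-1-\delta}$ with a fixed $\delta>0$ holds for all widths, even after discarding a null set of initializations.
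The limiting exponent $1$ in Theorem \ref{thm:random} is optimal, by Theorem \ref{thm:upper}.

Our upper bounds are local, and we do not claim that gradient descent reaches a global minimizer from a random starting point.
We also leave open the rates at nongeneric minimizers, where strata meet or further cancellations occur, and whether such points attract a set of initializations of positive measure.
Finally, Theorem \ref{thm:upper} and Lemma \ref{lem:trap} use only the smoothness of the risk, its finite-order growth away from a manifold, and genericity.
They would apply to deep networks once an analogue of Theorem \ref{thm:growth} is available.

\begin{thebibliography}{99}

\bibitem{absil2005}
P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16, 2005.

\bibitem{attouch2009}
H. Attouch and J. Bolte.
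On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
\emph{Mathematical Programming}, 116, 2009.

\bibitem{bcr1998}
J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{davis2024}
D. Davis, D. Drusvyatskiy, and L. Jiang.
Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth.
arXiv preprint, 2024.

\bibitem{fukumizu1996}
K. Fukumizu.
A regularity condition of the information matrix of a multilayer perceptron network.
\emph{Neural Networks}, 9, 1996.

\bibitem{gwozdziewicz1999}
J. Gwo\'zdziewicz.
The {\L}ojasiewicz exponent of an analytic function at an isolated zero.
\emph{Commentarii Mathematici Helvetici}, 74, 1999.

\bibitem{ho2021}
L. S. T. Ho and V. Dinh.
Searching for minimal optimal neural networks.
arXiv:2109.13061, 2021.

\bibitem{ho2016}
N. Ho and X. Nguyen.
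Convergence rates of parameter estimation for some weakly identifiable finite mixtures.
\emph{Annals of Statistics}, 44, 2016.

\bibitem{kmp2000}
K. Kurdyka, T. Mostowski, and A. Parusi\'nski.
Proof of the gradient conjecture of R. Thom.
\emph{Annals of Mathematics}, 152, 2000.

\bibitem{martin2024}
S. Martin, F. Bach, and G. Biroli.
On the impact of overparameterization on the training of a shallow neural network in high dimensions.
In \emph{AISTATS}, 2024.

\bibitem{richert2022}
F. Richert, R. Worschech, and B. Rosenow.
Soft mode in the dynamics of over-realizable online learning for soft committee machines.
\emph{Physical Review E}, 105, 2022.

\bibitem{simsek2021}
B. \c{S}im\c{s}ek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner, and J. Brea.
Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances.
In \emph{ICML}, 2021.

\bibitem{sussmann1992}
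H. J. Sussmann.
Uniqueness of the weights for minimal feedforward nets with a given input-output map.
\emph{Neural Networks}, 5, 1992.

\bibitem{wei2008}
H. Wei, J. Zhang, F. Cousseau, T. Ozeki, and S. Amari.
Dynamics of learning near singularities in layered networks.
\emph{Neural Computation}, 20, 2008.

\bibitem{xiong2024}
N. Xiong, L. Ding, and S. S. Du.
How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization.
In \emph{ICLR}, 2024.

\bibitem{xu2023}
W. Xu and S. S. Du.
Over-parameterization exponentially slows down gradient descent for learning a single neuron.
In \emph{COLT}, 2023.

\bibitem{zhang2023}
L. Zhang, Y. Zhang, and T. Luo.
Geometry and local recovery of global minima of two-layer neural networks at overparameterization.
arXiv preprint, 2023.

\bibitem{zhou2021}
M. Zhou, R. Ge, and C. Jin.
A local convergence theory for mildly over-parameterized two-layer neural network.
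In \emph{COLT}, 2021.

\bibitem{zhu2025}
Z. Zhu, F. Liu, and V. Cevher.
How gradient descent balances features: a dynamical analysis for two-layer neural networks.
In \emph{ICLR}, 2025.

\end{thebibliography}

\end{document}
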